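# A SHORT PROOF OF CHI-SQUARE CALIBRATION FROM DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery from time series runs conditional independence tests on dependent observations. Anonymous (2027) recently proved that Pearson's test keeps its usual null distribution, and remains consistent, when one conditions on the parents of the response alone. That proof combines a martingale central limit theorem with whitening, random projections and two replacements of denominators. We prove the same theorem in about a page, without quoting any central limit theorem. The residual table lies in the fixed space of tables with zero margins, and we compute its characteristic function on that space. The zero margins deal with both the temporal dependence and the estimated marginals. The limit is a standard Gaussian vector, so the degrees of freedom are just the dimension of the space.

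## 1 INTRODUCTION

Constraint-based causal discovery decides whether an edge is present by testing conditional independence. For categorical data the usual choice is Pearson's test, whose critical values are derived for independent, identically distributed (IID) samples. A time series does not provide such samples. The PCMCI algorithm (Runge et al., 2019) responds by conditioning on the parents of both tested variables, which spreads the data over many strata.

Anonymous (2027, Theorem 3.1) showed that the parents of the response suffice. For a stationary, rapidly mixing process, Pearson's statistic in a stratum converges to $\chi^2_{(r-1)(c-1)}$ under the null and diverges under the alternative. This holds even when past responses affect which rows are visited later.

The proofs we know for Pearson's statistic under such dependence have two stages. The first obtains a Gaussian limit for the rows from a central limit theorem (CLT). The second uses linear algebra to account for the estimated marginals. In this paper one scalar computation replaces both stages.

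Our contributions are as follows:

- We give a complete proof of the theorem under its original hypotheses (Appendices A–C). The deepest result we quote is Lévy's continuity theorem. The classical IID theorem is not assumed and comes out as a special case.
- We recover, in a few lines each, the divergence rate and the test across strata that Anonymous (2027) proves alongside the theorem (Appendix D).

## 2 RELATED WORK

The IID theorem is due to Pearson (1900) and Fisher (1922). Counting degrees of freedom as the cells left free by the margins is Fisher's idea, and resolving the statistic into contrasts with zero margins is also classical (Lancaster, 1969). Benhamou & Melot (2018) collect seven proofs of the multinomial chi-square limit, each of which invokes a CLT.

For Markov chains, chi-square tests were developed by Anderson & Goodman (1957) and Billingsley (1961). Tavaré (1983) studies the effect of serial dependence on contingency tables, and Kontoyiannis & Skoularidou (2016) treat a likelihood ratio test of causal influence. Billingsley's argument is the most elementary earlier route we know. It realizes the chain from an array of independent variables, passes from random to deterministic row totals by a maximal inequality, and applies the multinomial CLT. Su et al. (2025) extend that construction to controlled chains.

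More recently, Yagouti et al. (2026) derive Pearson's limit for adaptive experiments with binary responses by projecting an asymptotically normal vector. Shi & Shah (2026) calibrate a studentized residual statistic for general time series through the martingale CLT.

We borrow two further ideas. The product of factors $1+ix_t$ is the device of Salem & Zygmund (1947) and McLeish (1974), and Steps 2 and 3 below specialize McLeish's argument. In our setting the product is bounded, so the stopping and uniform integrability arguments behind the general martingale CLT are unnecessary. The cancellation in Step 1, which leaves only a product of two estimation errors, is the mechanism familiar from Shah & Peters (2020). Our contribution is to apply these ideas directly to the residual table, in the inner product that Pearson's statistic defines.

## 3 CHI-SQUARE TESTING FROM DEPENDENT SAMPLES

We start with an example in which the mechanism is easy to see.

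**Example 1 (feedback).** Let the responses $Y_t$ be independent fair signs, and let $X_{t-1}$ be the majority of the 101 responses before time $t$. The rows of the table of $(X_{t-1},Y_t)$ are persistent and are driven by past responses. The residuals of a $2\times2$ table agree up to sign, and with $s$ observations they are proportional to

$$\sum_t X_{t-1}Y_t-\frac1s\Big(\sum_t X_{t-1}\Big)\Big(\sum_t Y_t\Big).$$

The products $X_{t-1}Y_t$ are again independent fair signs, so the first sum has order $\sqrt s$ and the same law as for IID data. Persistence affects the law of the second term, but that term is only $O_p(1)$.

We now describe the general model. Let $(\mathcal F_t)$ be a filtration, fix $r,c\ge2$, and write $[r]=\{1,\dots,r\}$. The response $Y_t\in[c]$ is $\mathcal F_t$-measurable. The candidate parent $X_{t-\delta}\in[r]$ and the other parents $U_t$, which take values in a finite set $\mathcal U$, are $\mathcal F_{t-1}$-measurable. Assume that

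$$Y_t=g(U_t,X_{t-\delta},\eta_t),\qquad \eta_t\text{ is independent of }\mathcal F_{t-1},\tag{1}$$

where the $\eta_t$ have a common law. Assume also that $V_t=(U_t,X_{t-\delta},Y_t)$ is strictly stationary, with mixing coefficients $\beta(\ell)\le C\rho^\ell$ for some $\rho\in(0,1)$. Past responses may influence future values of $U$ and $X$.

Fix a stratum $u$. Let $\mathcal S=\mathcal S_n$ be any deterministic set of times whose size $s=s_n$ tends to infinity. Define

$$N_{ab}=\#\{t\in\mathcal S:V_t=(u,a,b)\},\qquad \pi_{ab}=\mathbb P\big(V_t=(u,a,b)\big),\qquad p_{ab}=\mathbb P\big(g(u,a,\eta_1)=b\big).$$

A dot in a subscript denotes summation over that index. For a table $x$ with positive margins, put

$$x^*_{ab}=\frac{x_{a\cdot}\,x_{\cdot b}}{x_{\cdot\cdot}},\qquad \Phi(x)=\sum_{a,b}\frac{(x_{ab}-x^*_{ab})^2}{x^*_{ab}}.$$

Thus $N^*$ is the table fitted under independence, and Pearson's statistic is $\chi_n^2(u)=\Phi(N)$. It may be given any value when a margin of $N$ is zero.

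**Theorem 3.1** (Anonymous, 2027)**.** *In this model, suppose that all $\pi_{a\cdot}$ and $\pi_{\cdot b}$ are positive.*

1. ***Null calibration.*** *If the response law $(p_{ab})_{b\in[c]}$ is the same for every row $a$, then $\chi_n^2(u)\Rightarrow\chi^2_{(r-1)(c-1)}$.*
2. ***Power.*** *Otherwise $\chi_n^2(u)\xrightarrow{p}\infty$.*

The first case includes the structural null, in which $g(u,a,\eta_1)$ almost surely does not depend on $a$. In the second case, individual cells may have probability zero.

### 3.1 Proof Sketch

Chebyshev's inequality gives $N/s\to\pi$ in probability, and power follows by continuity. Under the null, the statistic is asymptotically the squared length of $R=(N-N^*)/\sqrt s$, a table with zero margins. It is therefore enough to pair $R$ with tables $h$ that also have zero margins.

For such an $h$, the fitted table $N^*$ contributes only a product of two errors, as in Example 1. Next consider

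$$T=\prod_{a,b}\left(\frac{\pi_{ab}+ih_{ab}/\sqrt s}{\pi_{ab}}\right)^{N_{ab}},$$

the IID likelihood ratio for an imaginary perturbation of $\pi$. Since $h$ has zero row sums, the perturbation changes only the law of the fresh response within each row. Hence $\mathbb ET=1$ for the dependent process too. Expanding $\log T$ to second order turns this identity into the Gaussian limit of the characteristic function of $R$.

### 3.2 Comparison with Earlier Proofs

| Task | Anonymous (2027) | Billingsley's route | This paper |
|---|---|---|---|
| Dependence | Vector martingale and its quadratic variation | Independent array and a maximal inequality | $\mathbb ET=1$ |
| Gaussian limit | Martingale CLT, quoted | Multinomial CLT, quoted | Expansion of $\log(1+ix)$ |
| Estimated marginals | Projection identity and two replacements | Reduction to a Gaussian quadratic form | Equations (4) and (6) |
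| Degrees of freedom | Rank of a Kronecker projection | Rank of that form | Number of free cells |

## 4 CONCLUSIONS

On the space of tables with zero margins, Pearson's limit under feedback follows from a single characteristic function computation. No covariance matrix, projection or auxiliary process is needed. Like the original theorem, the result concerns a fixed conditioning set. The run-length bounds and the discovery algorithm of Anonymous (2027) are separate results, which we have not revisited.

## A SETUP FOR THE PROOFS

Besides Chebyshev's inequality, bounded convergence, and the continuous mapping and Slutsky theorems, we use only **Lévy's continuity theorem** (Durrett, 2019, Ch. 3), in the following form. If random vectors $R_n$ in a finite-dimensional Euclidean space satisfy $\mathbb Ee^{i\langle h,R_n\rangle}\to e^{-\|h\|^2/2}$ for every $h$ in that space, then $R_n$ converges in law to a standard Gaussian vector of that space.

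The model enters through two facts.

**Fresh innovations.** By (1),

$$\mathbb P(Y_t=b\mid\mathcal F_{t-1})=p_{ab}\quad\text{on }\{U_t=u,\ X_{t-\delta}=a\},\qquad\text{and so}\qquad\pi_{ab}=\pi_{a\cdot}\,p_{ab}.\tag{2}$$

In particular, $\pi=\pi^*$ exactly when all rows have the same response law.

**Counts.** By mixing, the indicators of $\{V_t=(u,a,b)\}$ at two times $\ell$ apart have covariance at most $\beta(\ell)$. The set $\mathcal S$ contains at most $s$ such pairs of times, so $\operatorname{Var}N_{ab}\le s\big(1+2\sum_{\ell\ge1}\beta(\ell)\big)$. Since $\mathbb EN=s\pi$, Chebyshev's inequality gives

$$N=s\pi+O_p(\sqrt s).\tag{3}$$

Thus the margins of $N$ are positive with probability tending to one. On the exceptional event, which affects no $O_p$ or $o_p$ statement, set $N^*=N$.

## B NULL CALIBRATION: CHI-SQUARE VIA ZERO MARGINS

Under the null, $\pi_{ab}=\pi_{a\cdot}\pi_{\cdot b}/\pi_{\cdot\cdot}>0$. Give real $r\times c$ tables the inner product

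$$\langle x,y\rangle=\sum_{a,b}\frac{x_{ab}\,y_{ab}}{\pi_{ab}}.$$

Let $L$ be the space of tables whose row and column sums all vanish. The entries outside the last row and column can be chosen freely and determine the rest, so $\dim L=(r-1)(c-1)$.

The tables $N$ and $N^*$ have the same margins, so $R=(N-N^*)/\sqrt s$ lies in $L$. By (3), $N^*/s\xrightarrow{p}\pi^*=\pi$, and therefore

$$\chi_n^2(u)=\sum_{a,b}\frac{R_{ab}^2}{N^*_{ab}/s}=(1+o_p(1))\,\|R\|^2.\tag{4}$$

The squared length of a standard Gaussian vector of $L$ has law $\chi^2_{\dim L}$. By Lévy's theorem, it remains to prove that

$$\mathbb Ee^{i\langle h,R\rangle}\longrightarrow e^{-\|h\|^2/2}\qquad\text{for each fixed }h\in L.\tag{5}$$

**Step 1: the fitted table drops out.** We have

$$\langle h,N^*\rangle=\frac{\pi_{\cdot\cdot}}{N_{\cdot\cdot}}\sum_{a,b}h_{ab}\Big(\frac{N_{a\cdot}}{\pi_{a\cdot}}-s\Big)\Big(\frac{N_{\cdot b}}{\pi_{\cdot b}}-s\Big)=O_p(1).\tag{6}$$

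Without the two terms $-s$, the first equality is the definition of $\langle h,N^*\rangle$. Inserting them changes nothing, because $h$ has zero margins. By (3), each bracket is $O_p(\sqrt s)$ and $1/N_{\cdot\cdot}=O_p(1/s)$, which gives the bound. Hence $\langle h,N\rangle/\sqrt s=\langle h,R\rangle+o_p(1)$.

**Step 2: a bounded product with mean one.** Put $\theta_{ab}=h_{ab}/\pi_{ab}$ and $\xi_t=\mathbf 1\{U_t=u\}\,\theta_{X_{t-\delta},Y_t}$, and let

$$T=\prod_{t\in\mathcal S}\Big(1+\frac{i\xi_t}{\sqrt s}\Big)=\prod_{a,b}\Big(1+\frac{i\theta_{ab}}{\sqrt s}\Big)^{N_{ab}}.$$

With $K=\max_{a,b}\theta_{ab}^2$, we have $|T|\le(1+K/s)^{s/2}\le e^{K/2}$. By (2), on $\{U_t=u,\ X_{t-\delta}=a\}$,

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\sum_bp_{ab}\theta_{ab}=\frac{h_{a\cdot}}{\pi_{a\cdot}}=0.$$

This conditional mean also vanishes on $\{U_t\ne u\}$. So the factor at time $t$ has mean one given $\mathcal F_{t-1}$, while all earlier factors are $\mathcal F_{t-1}$-measurable. Removing the factors from last to first gives $\mathbb ET=1$.

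**Step 3: expand the product.** For small real $x$, we have $1+ix=\exp\big(ix+x^2/2+O(|x|^3)\big)$. Since $N_{\cdot\cdot}\le s$,

$$T=\exp\Big(\frac{i\langle h,N\rangle}{\sqrt s}+\frac12\sum_{a,b}\theta_{ab}^2\frac{N_{ab}}s+O(s^{-1/2})\Big)=\exp\Big(i\langle h,R\rangle+\frac12\|h\|^2+o_p(1)\Big).\tag{7}$$

The second equality uses Step 1, equation (3), and $\sum_{a,b}\theta_{ab}^2\pi_{ab}=\|h\|^2$.

The difference $T-e^{\|h\|^2/2}e^{i\langle h,R\rangle}$ is bounded by a constant, and by (7) it tends to zero in probability. Its expectation, $1-e^{\|h\|^2/2}\,\mathbb Ee^{i\langle h,R\rangle}$, therefore tends to zero. This is (5), and part 1 of Theorem 3.1 follows. ∎

## C EDGE-PRESENT CASE: DIVERGENCE

If the response laws differ, then $\pi\ne\pi^*$ by (2), so $\Phi(\pi)>0$. The function $\Phi$ is homogeneous of degree one, and it is continuous at $\pi$ because the margins of $\pi$ are positive. By (3),

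$$\chi_n^2(u)/s=\Phi(N/s)\xrightarrow{p}\Phi(\pi)>0.$$

Hence $\chi_n^2(u)\xrightarrow{p}\infty$. This completes the proof of Theorem 3.1. ∎

## D REFINEMENTS (NOT NEEDED FOR THE MAIN THEOREM)

The two propositions below are Theorem E.9 and Proposition E.12 of Anonymous (2027). Put $N^\circ_{ab}=N_{a\cdot}p_{ab}$. Then $\lambda_n=\Phi(N^\circ)$ is the signal denoted $\lambda_n^{\mathrm{orc}}$ there.

**Proposition D.1** (Divergence rate)**.** *In case 2 of Theorem 3.1, $\chi_n^2(u)=\lambda_n+O_p(\sqrt{\lambda_n})$.*

*Proof.* By (2) and (3), both $N/s$ and $N^\circ/s$ equal $\pi+O_p(s^{-1/2})$. Near $\pi$, the function $\Phi$ is rational with nonvanishing denominators, and hence Lipschitz. Thus

$$\chi_n^2(u)-\lambda_n=s\big(\Phi(N/s)-\Phi(N^\circ/s)\big)=O_p(\sqrt s).$$

The claim follows because $\lambda_n/s\xrightarrow{p}\Phi(\pi)>0$. ∎

**Proposition D.2** (Summing over strata)**.** *Suppose that every stratum has positive row and column probabilities. If the null holds in every stratum, then $\sum_u\chi_n^2(u)\Rightarrow\chi^2_{|\mathcal U|(r-1)(c-1)}$. Otherwise the sum diverges in probability.*

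*Proof.* Suppose that the null holds in every stratum. Choose $h^u\in L$ for each $u$, and mark the objects of Appendix B by their stratum. At each time at most one $\xi_t^u$ is nonzero, so

$$\prod_uT^u=\prod_{t\in\mathcal S}\Big(1+\frac i{\sqrt s}\sum_u\xi_t^u\Big).$$

As in Step 2, this product is bounded and has mean one. Multiplying the expansions (7) and taking expectations as in Step 3 gives

$$\mathbb E\exp\Big(i\sum_u\langle h^u,R^u\rangle_u\Big)\longrightarrow\exp\Big(-\frac12\sum_u\|h^u\|_u^2\Big).$$

The $R^u$ therefore converge jointly to independent standard Gaussian vectors, and (4) gives the first claim. The second follows from Appendix C, since every summand is nonnegative with probability tending to one. ∎

**Remark D.3** (Only the row frequencies matter)**.** In Theorem 3.1, stationarity and mixing can be replaced by the assumption that $N_{a\cdot}/s$ converges in probability to a constant $\pi_{a\cdot}>0$ for each $a$. Define $\pi_{ab}=\pi_{a\cdot}p_{ab}$, and continue to assume that its column sums are positive.

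By (1), $D_{ab}=N_{ab}-N_{a\cdot}p_{ab}$ is a sum of $s$ uncorrelated centered terms bounded by one, so $D_{ab}=O_p(\sqrt s)$. Hence $N/s\xrightarrow{p}\pi$, which is all that the proof needs from (3) outside Step 1. In (6), subtract $N_{\cdot\cdot}/\pi_{\cdot\cdot}$ in place of $s$ in both brackets. The first bracket is then $o_p(s)$, and under the null the second equals $D_{\cdot b}/\pi_{\cdot b}=O_p(\sqrt s)$. Thus $\langle h,N^*\rangle=o_p(\sqrt s)$, which still gives the conclusion of Step 1.
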